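# The Round Complexity of Categorical Schrödinger Bridges under Bounded Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Schrödinger Bridge (SB) solvers alternate between generating data and retraining on it. We determine how many training rounds this requires on a categorical space $\mathbb S^D$ with any fixed nontrivial product reference, such as the uniform one. In our model, every round learns a conditional distribution exactly. Each example is produced with at most $s$ data draws and network calls. Each network is called on an input at most $M$ times as often as it sees that input in training. Exact discrete-time Iterative Markovian Fitting and its mini-batch variants are of this kind.

We prove that every such method needs $\Omega(D/\log(sM))$ rounds, even when one dataset is a noisy copy of the other. With fewer rounds, its total variation error is at least $0.98$. We also give a method with $M\le\sqrt s$ that, for arbitrary marginals, reaches any fixed marginal tolerance in $O(1+D/\log s)$ rounds. For sufficiently large polynomial $s$ and $M$, the optimal number of rounds at a small fixed tolerance is therefore $\Theta(D/\log D)$.

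## 1. Introduction

Ksenofontov & Korotin (2025) extended discrete-time Iterative Markovian Fitting (D-IMF) to finite spaces and built Categorical Schrödinger Bridge Matching (CSBM) on it. The procedure has two loops. The inner loop runs over time steps, and they proved that one intermediate step suffices. The outer loop retrains the model on its own samples, and their guarantee concerns its limit. Their experiments run it between three and ten times.

It is natural to ask whether the outer loop can also be made short. A different loss, mini-batch optimal transport, or search at inference time might conceivably recover the SB in a few rounds. A convergence rate for one algorithm cannot settle this.

We study all methods that retain a basic feature of D-IMF: networks are used on inputs resembling those they were trained on. Our **contributions** are as follows.

- **Lower bound.** With a fixed nontrivial product reference, query budget $s$ and distribution shift $M$, every method needs $\Omega(D/\log(sM))$ rounds, even with exact learning (Theorem 3.1). For methods that call their networks in a fixed order, robustness to training error can replace the shift assumption (Corollary 3.3).
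- **Upper bound.** With exact learning, a new algorithm attains this order for arbitrary marginals at any fixed marginal tolerance, provided $\sqrt s\le M\le\mathrm{poly}(s)$ (Theorem 3.4).

**Notations.** The state space is $\mathcal X=\mathbb S^D$ with $|\mathbb S|=S$. A *plan* $\pi$ is a distribution on $\mathcal X^2$, with marginals $\pi^0,\pi^1$. We write $\mathrm{TV}$ for total variation and $d_H$ for Hamming distance. The letter $C$ denotes large absolute constants.

## 2. Background and Related Works

We recall the SB problem (§2.1), define the class of methods (§2.2), place known solvers in it (§2.3), and state our question (§2.4).

### 2.1. The Static Schrödinger Bridge Problem

Let $K(x,y)=q^{\rm ref}(x_1=y\mid x_0=x)>0$ be the endpoint kernel of a Markov reference. The static SB $q^*$ minimizes $\mathrm{KL}(\pi\|q^{\rm ref})$ over plans with marginals $p_0,p_1$. Adding the reference bridges gives the dynamic SB, so we work with plans only.

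Call a plan a *scaling* if it has the form $u(x)K(x,y)v(y)$ with $u,v\ge0$. A plan is the SB between its own marginals exactly when it is a scaling (Léonard, 2013). We fix an integer $\Lambda\ge1$ with $\max K/\min K\le e^{\Lambda}$.

A *product reference* has $K(x,y)=\prod_dQ(x^d,y^d)$ for a positive stochastic matrix $Q$. It is *nontrivial* if $Q$ has rank at least two. The uniform and Gaussian-like references of CSBM are product references. For fixed $Q$ we may take $\Lambda=O(D)$.

A plan is an **$\varepsilon$-solution** if it is within TV distance $\varepsilon$ of a scaling whose marginals are within TV distance $\varepsilon$ of $p_0$ and $p_1$. This is the usual stopping criterion for Sinkhorn's algorithm, with an allowance for sampling error. Every plan within $\varepsilon$ of $q^*$ is an $\varepsilon$-solution.

### 2.2. Learning Setup: Rounds, Budget and Shift

Fix integers $r\ge1$ and $s\ge2D\lceil\log_2S\rceil+3$, and a number $M\ge1$.

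> A **sampler** is a randomized procedure that makes at most $s$ adaptive queries. A query is a draw from $p_0$, a draw from $p_1$, or a call to an already trained network. The sampler knows the reference, and its computation is unrestricted.
>
> In **round** $j=1,\dots,r$, a sampler outputs an input and a label, $(Z,Y)\in\{0,1\}^s\times\{0,1\}^s$. Training yields **network** $j$. A call to it on $z$ returns a fresh sample from $\mathrm{Law}(Y\mid Z=z)$.
>
> The method returns at most $rs$ **generators**, or checkpoints. A generator is a sampler that draws $x_0\sim p_0$ and outputs a pair $(x_0,x_1)$. We identify it with the law $\widehat q$ of this pair.
>
> This is an **$(r,s,M)$-method** if, for all $p_0,p_1$, every sampler and generator satisfies
> $$\mathbb E\big[\text{number of calls to network }i\text{ on }z\big]\le M\,P_i(z)\qquad\text{for all }i,z,\tag{1}$$
> where $P_i$ is the law of the input in round $i$.

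Several networks can share a round by adding a tag to the input. Condition (1) is a concentrability condition, as used for fitted value iteration (Munos & Szepesvári, 2008). It converts an error measured on training inputs into an error during use.

### 2.3. Existing Solvers in This Setup

**Iterative Markovian Fitting** (Peluchetti, 2023; Shi et al., 2023; Gushchin et al., 2024) with $N$ intermediate times trains on a random time index and the state at that time. The exact Markovian projection preserves all time marginals. Simulating the learned chain therefore satisfies (1) with $M=N+1$. Re-pairing $B$ generated examples by mini-batch transport, in the manner of Tong et al. (2024), gives $M=B(N+1)$.

Sokolov & Korotin (2025) proved geometric convergence of D-IMF on finite spaces. Their rate involves the smallest probabilities in the problem, so their iteration bound is exponential in $D$. Gentiloni Silveri et al. (2025) obtained rates in $\mathbb R^D$ for long horizons under log-concavity-type assumptions.

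**Iterative Proportional Fitting** (IPF; De Bortoli et al., 2021; Vargas et al., 2021) implements Sinkhorn's algorithm. It reaches marginal error $\varepsilon$ in $O(\Lambda/\varepsilon^2)$ steps by the standard entropy argument (Altschuler et al., 2017; Chakrabarty & Khanna, 2018). However, it trains each network on a generated marginal and then applies it to data. The ratio of these distributions can be exponentially large.

### 2.4. Object of Study

We ask for the least $r$ that any $(r,s,M)$-method can achieve. Table 1 summarizes the answer.

| Method | Shift $M$ | Rounds |
|---|---|---|
| Exact D-IMF (Sokolov & Korotin, 2025) | $N+1$ | upper bound exponential in $D$ |
| IPF | can be exponential | $O(D)$ |
| **Every method (§3.1)** | polynomial | $\Omega(D/\log D)$ |
| **Algorithm 1 (§3.2)** | polynomial | $O(D/\log D)$ |

*Table 1. Rounds for a $0.01$-solution with a fixed nontrivial product reference, exact learning and polynomial $s$.*

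Several of our tools come from elsewhere. Hypercontractivity underlies lower bounds for locality-sensitive hashing (Motwani et al., 2006). Tracking which parts of a planted structure a computation depends on follows Rossman (2008). Recursive posterior-sampling oracles appear in cryptography (Haitner et al., 2007).

The upper bound combines annealing, the entropy argument above, the two-coin algorithm (Gonçalves et al., 2017), and local simulation of iterative algorithms (Parnas & Ron, 2007).

## 3. The Number of Training Rounds

We first give the lower bound (§3.1) and then the matching algorithm (§3.2). All proofs are in Appendix B.

### 3.1. Lower Bound

If $Q$ is nontrivial, some $2\times2$ submatrix has cross-ratio $e^{2\lambda}>1$. Name its two rows $0,1$ and its two columns $0,1$. On $\{0,1\}^D\times\{0,1\}^D$, the kernel $K(x,y)$ then equals $e^{-\lambda d_H(x,y)}$ times a function of $x$ and a function of $y$.

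**The noisy-copy instance.** Draw $a_1,\dots,a_n$ independently and uniformly from $\{0,1\}^D$. Obtain $b_i$ by flipping each bit of $a_i$ independently with probability $1/4$. Set
$$p_0=\frac1n\sum_i\delta_{a_i},\qquad p_1=\frac1n\sum_i\delta_{b_i},\qquad\mathcal D=\{(a_i,b_i):i\le n\}.$$
This is unpaired translation with a hidden correct pairing $\mathcal D$.

> **Theorem 3.1 (Many rounds are necessary).** For every nontrivial $Q$ there are $c_0,c,D_0>0$ with the following property. Let $D\ge D_0$ and $n=\lfloor e^{c_0D}\rfloor$, and consider an $(r,s,M)$-method with
> $$r\log(sM)\le cD.$$
> With probability at least $1-e^{-cD}$ over the noisy-copy instance, every generator satisfies $\mathrm{TV}(\widehat q,q^*)\ge0.98$, and none is a $0.01$-solution.

The SB puts almost all its mass on $\mathcal D$. The main work is to show that no short method does.

**Proposition 3.2.** *For $2\le n\le2^{D/10}$, every generator of an $(r,s,M)$-method satisfies*
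$$\mathbb E\,\widehat q(\mathcal D)\le(sM)^{Cr}\,n^{-1/24}.$$

The proof runs the method on four datasets, in which $a_1$ and $b_1$ are each present or absent. Apart from guessing, a run must depend on both points in order to output $(a_1,b_1)$. This essentially requires a network input that is associated with each of them. The switching lemma shows that any one input is associated with only a small set of possible points. Hypercontractivity shows that a point and its noisy copy rarely both fall in such sets.

The shift condition can also be derived from robustness. Call a method *ordered* if every run calls the networks in increasing order, choosing all its inputs to a network before seeing any answer from it. A learner is *$\delta$-accurate* if each kernel it returns has TV error at most $\delta$, averaged over its training inputs. Here training examples are generated with the kernels previously returned.

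**Corollary 3.3 (Robust methods).** *Fix a nontrivial $Q$, $D\ge D_0$ and $0<\delta\le1/2$. Suppose an ordered method with budget $s$, not necessarily satisfying (1), has a $0.01$-solution among its generators for all marginals and all $\delta$-accurate learners. Then $r\ge c'D/\log(s/\delta)$, where $c'>0$ depends only on $Q$.*

IPF and factorized CSBM are ordered if each time slice counts as a separate network. For them, the corollary bounds the number of training stages multiplied by $N+1$.

### 3.2. A Matching Algorithm

> **Theorem 3.4 (Few rounds suffice).** Let $K$ be any positive kernel, $\varepsilon\in(0,1)$ and $s\ge(C/\varepsilon)^4$. There is an $(r,s,\sqrt s)$-method with
> $$r\le C\Big(1+\frac{\Lambda}{\varepsilon^2\log s}\Big)$$
> that has an $\varepsilon$-solution among its generators for all $p_0,p_1$. Moreover, every $\varepsilon$-solution is within TV distance $3\varepsilon+\sqrt{2\varepsilon\Lambda}$ of $q^*$.

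The two theorems together give the following.

**Corollary 3.5 (Optimal number of rounds).** *Fix a nontrivial $Q$ and $0<\varepsilon\le0.01$. Let $D$ be large, $\sqrt s\le M\le s^{O(1)}$ and $\log(sM)\le cD$. The least $r$ for which some $(r,s,M)$-method has an $\varepsilon$-solution among its generators for all marginals is $\Theta(D/\log s)$.*

The algorithm has two ingredients.

**Toolkits.** The *toolkit* of a plan $\pi$ consists of five oracles. Three of them sample from $\pi$, $\pi(y\mid x)$ and $\pi(x\mid y)$. The other two are coins with heads probabilities
$$\sigma^c(\cdot)=\frac{\pi^c(\cdot)}{\pi^c(\cdot)+p_c(\cdot)},\qquad c\in\{0,1\}.$$

Suppose we can propose pairs and accept some of them, so that accepted pairs have law $\pi$. Then two rounds produce the toolkit. The first chooses one of the three sampling tasks uniformly and trains on accepted pairs, giving rejected pairs a dummy input. The second chooses $c$ uniformly and trains a classifier between $\pi^c$ and $p_c$ with equal priors.

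**Balancing steps.** A *balancing step* replaces $\pi$ by
$$\pi^+(x,y)\propto\pi(x,y)\,w^0(x)\,w^1(y),\qquad w^c=1-\tfrac23\sigma^c\in[\tfrac13,1].\tag{2}$$
The toolkit of $\pi^+$ can be simulated exactly from that of $\pi$ at constant expected cost (Lemma B.7). Hence about $\log s$ steps fit between two trainings.

> **Algorithm 1.** Put $m=\lfloor(\log_2s)/100\rfloor$, $B=\lfloor s/4\rfloor$ and $\bar K=K/\max K$.
>
> 1. Train the toolkit of $\pi=p_0\otimes p_1$.
> 2. **Annealing.** Repeat $\lceil\Lambda/m\rceil$ times: propose $(x,y)\sim\pi$, accept with probability $\bar K(x,y)^{1/\lceil\Lambda/m\rceil}$, and retrain the toolkit.
> 3. **Balancing.** Repeat $\lfloor100\Lambda/(m\varepsilon^2)\rfloor+1$ times:
>    - Let $\pi_0=\pi,\pi_1,\dots,\pi_m$ be successive balancing steps, with weights $w_i^c$. Save a generator for each $\pi_i$ with $i<m$ (Appendix B.4).
>    - Propose $(x,y)\sim\pi$. Test $x$ by simulating coins with success probabilities $w_0^0(x),\dots,w_{m-1}^0(x)$. The test passes if all succeed, or if the simulation has not finished after $B$ network calls.
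>    - Test $y$ independently in the same way. Accept if both tests pass, and retrain the toolkit.

## A. Limitations

Theorem 3.1 needs its shift condition. An exact denoiser trained on noisy versions of the $b_i$ and then applied to the $a_i$ solves the noisy-copy instance in one round, at exponential shift. Factorized CSBM need not preserve marginals or satisfy (1), so in general only Corollary 3.3 applies to it. Our networks return samples, and access to their exact probabilities is outside the model.

Theorem 3.4 assumes exact learning. We do not show that Algorithm 1 tolerates inverse-polynomial training error, and its constants are impractical.

The bounds match for $\varepsilon$-solutions. For a fixed TV distance to $q^*$ itself, Theorem 3.4 with $\varepsilon\asymp1/D$ gives $O(D^3/\log D)$ rounds at polynomial budget, so a polynomial gap remains.

## B. Proofs

### B.1. Two Tools

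We use two published results; both are in O'Donnell (2014).

- **Bonami–Beckner inequality.** If $a$ is uniform on $\{0,1\}^D$ and $b$ flips each of its bits independently with probability $1/4$, then $\Pr(a\in E,\,b\in F)\le[\Pr(a\in E)\Pr(b\in F)]^{2/3}$ for all sets $E,F$.
- **Switching lemma** (Håstad, 1986). Leave each variable free with probability $p$ and fix the others uniformly. A DNF or CNF of width $w$ then has decision-tree depth at least $t$ with probability at most $(C_1pw)^t$, where $C_1$ is absolute.

**Lemma B.1.** *For $(a,b)$ as above, let $f,g\ge0$ and $\Pr(g(b)>0)\le\theta$. Then*
$$\mathbb E\min\{f(a),g(b)\}\le\theta^{1/3}\,(\mathbb Ef+\mathbb Eg).$$

*Proof.* For $t>0$ put $u=\Pr(f>t)$ and $v=\Pr(g>t)\le\theta$. Then
$$\Pr(f(a)>t,\ g(b)>t)\le u^{2/3}v^{1/3}\cdot v^{1/3}\le(u+v)\,\theta^{1/3}.$$
Integrate over $t$. ∎

**Lemma B.2.** *Consider an unbounded fan-in AND/OR/NOT circuit of depth $O(r)$ and size $2^{O(s^2)}$, with at most $5s$ outputs. Let $\mathrm{sens}$ count the input bits whose flip changes some output. There is $h=s^{O(r)}$ such that $\Pr(\mathrm{sens}>h)\le2^{-10s}$ at a uniform input.*

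*Proof.* Take $t=Cs^2$ and apply the switching lemma once per layer, with rate $1/(2C_1t)$. The composed restriction has rate $p=s^{-O(r)}$. Except with probability $2^{O(s^2)-t}$, every gate becomes a decision tree of depth at most $t$. In that case at most $5st$ free variables are sensitive at any completion.

Now sample the full input first and the free set independently. If $\mathrm{sens}>h:=20st/p$, then more than $5st$ sensitive variables are free with probability at least $1/2$. Thus $\Pr(\mathrm{sens}>h)\le2\cdot2^{O(s^2)-t}\le2^{-10s}$. ∎

### B.2. Proof of Proposition 3.2

We may assume $(sM)^{Cr}\le n^{1/24}$, since otherwise the bound is trivial. In particular, $n$ is large, $n\le2^s$ and $r\le s$.

**Step 1: common randomness.** A *world* is a pair of lists of $n$ points, whose empirical measures are $p_0,p_1$. We run each sampler in all worlds with the same randomness. Besides the sampler's own coins, each query position carries, independently:

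- a uniform index in $\{1,\dots,n\}$, used if the query is a draw;
- for each earlier round $i$, the randomness of infinitely many independent runs of sampler $i$, called *trials*.

A call to network $i$ on $z$ returns the label of the first trial whose input is $z$. In each world this has the correct law. The *transcript* of a run is its sequence of queries and answers, padded to length $s$.

Compare two worlds. Let $d_z$ be the probability that a trial has different outputs in them and has input $z$ in at least one. Consider the first trial with input $z$ in either world. If its outputs agree, so do the two answers. Hence
$$\Pr(\text{answers on }z\text{ differ})\le\min\{1,\ d_z/P(z)\},\tag{3}$$
where $P(z)>0$ is the input probability in either chosen world. Also, $\sum_zd_z$ is at most twice the probability that the trial's outputs differ.

**Lemma B.3.** *Put $\eta=(s/n)(3M)^r$.*

1. *If two worlds differ in $k$ entries, the transcripts of any sampler differ with probability at most $k\eta$.*
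2. *Truncate all calls, at all depths, to their first $T$ trials, with a default answer if none matches. This changes a transcript with probability at most $rM(3M)^r2^s/T$.*

*Proof.* Let $e_j$ be the probability in question for sampler $j$, where $j=r+1$ denotes a generator. Consider the first query whose answers differ. The randomness of a query position is independent of the earlier transcript. In part 1, (1) and (3) therefore give
$$e_j\le sk/n+2M\sum_{i<j}e_i.$$
This yields $e_j\le(sk/n)(1+2M)^{j-1}$.

In part 2 the same recursion holds, with $sk/n$ replaced by
$$\sum_{i<j}\sum_zMP_i(z)(1-P_i(z))^T\le rM2^s/T.\qquad∎$$

**Step 2: probes and four worlds.** Let $k=\lceil\sqrt n\rceil$ and call positions $2,\dots,k+1$ *probes*. For each probe $i$, two independent fair bits decide whether $a_i$ and whether $b_i$ is replaced by the dummy point $0^D$. Call the resulting world $W_{11}$, and write $(a,b)=(a_1,b_1)$.

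By exchangeability, $\mathbb E\widehat q(\mathcal D)$ is at most twice the expected mass on non-probe pairs. Lemma B.3 and symmetry among the non-probes give
$$\mathbb E\widehat q(\mathcal D)\le4k\eta+2n\Pr\big(\text{the output in }W_{11}\text{ is }(a,b)\big).\tag{4}$$

Obtain $W_{cc'}$ from $W_{11}$ by replacing $a$ with the dummy if $c=0$, and $b$ with the dummy if $c'=0$. The world $W_{00}$ is independent of $(a,b)$.

Fix a round $i$. Let $o_{cc'}=(Z_{cc'},Y_{cc'})$ be the output of one of its trials in $W_{cc'}$, and let $P_{cc'}$ be the law of $Z_{cc'}$. With the data held fixed, define
$$\alpha_z=\Pr\big(o_{00}\ne o_{10},\ z\in\{Z_{00},Z_{10}\}\big),\qquad\beta_z=\Pr\big(o_{00}\ne o_{01},\ z\in\{Z_{00},Z_{01}\}\big).$$
Given $W_{00}$, the quantity $\alpha_z$ is a function of $a$ alone, and $\beta_z$ is a function of $b$ alone. Lemma B.3 gives $\sum_z\alpha_z\le2\eta$ and $\sum_z\beta_z\le2\eta$.

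**Step 3: each input is affected by few points.** Set $\theta=n^{-1/8}$ and $\zeta=2^{-3s}$. Call $W_{00}$ *stable* if, for every round and every $z$,
$$\Pr_a\big(\alpha_z>\theta P_{00}(z)+\zeta\big)\le\theta,\qquad\Pr_b\big(\beta_z>\theta P_{00}(z)+\zeta\big)\le\theta.\tag{5}$$

**Lemma B.4.** *$W_{00}$ is stable with probability at least $1-n^{-2}$.*

*Proof.* Fix a round $i$ and an input $z$. We treat the second inequality in (5); the first is symmetric.

Define a test $\mathcal T$ that runs $2^{3s}$ trials of sampler $i$, with calls truncated at $T=2^{10s}$. It returns the index and label of the first trial with input $z$, or reports that there is none.

*The test is a shallow circuit.* Fix all points and all run randomness, and view $\mathcal T$ in $W_{00}$ as a function of the $2k$ probe bits.

- A draw depends on at most one probe bit.
- A truncated call is a constant-depth function of its trials' outputs.
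- Each output bit of a trial is an OR, over at most $2^{s^2}$ answer sequences, of the AND asserting that the successive queries receive those answers.

The unrolled recursion contains $O(2^{3s}(rsT)^r)=2^{O(s^2)}$ trials. So the circuit has depth $O(r)$ and size $2^{O(s^2)}$, and Lemma B.2 applies.

*A violation makes the test sensitive.* Suppose $\beta_z(b)>\theta P_{00}(z)+\zeta$. An untruncated trial has input $z$ in $W_{00}$ or $W_{01}$ with probability between $\zeta$ and $P_{00}(z)+\beta_z$. Such a trial occurs among $2^{3s}$ trials with probability at least $1/2$. The first one has different outputs in the two worlds with probability at least $\beta_z/(P_{00}(z)+\beta_z)\ge\theta/2$.

By Lemma B.3, truncation affects one of these trials in either world with probability at most $2^{1-5s}\le\theta/8$. Thus inserting $b$ changes $\mathcal T$ with probability at least $\theta/8$. Draws use uniform indices, so the same holds if $b$ is inserted at any other dummy position of the second list.

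Condition on $W_{00}$ and the probe bits. Except with probability $e^{-k/32}$, at least $k/8$ probes have both points replaced. Their hidden points $b_j$ are conditionally uniform. If in addition the second inequality in (5) fails, the conditional mean of $\mathrm{sens}$ is at least
$$\frac k8\cdot\theta\cdot\frac\theta8\ge\frac{n^{1/4}}{64}\ge h+1.$$
Since $\mathrm{sens}\le2k$, the conditional probability of $\mathrm{sens}>h$ is then at least $1/(2k)$. By Lemma B.2, this happens with probability at most $2k\,2^{-10s}$.

A union bound over both inequalities, all rounds and all inputs gives failure probability at most $e^{-k/32}+4kr\,2^{-9s}\le n^{-2}$. ∎

**Step 4: runs rarely depend on both points.** We classify quadruples $(v_{cc'})$ as follows.

- *Type A:* $v_{00}=v_{01}$ and $v_{10}=v_{11}$.
- *Type B:* $v_{00}=v_{10}$ and $v_{01}=v_{11}$.
- *Constant:* both types.
- *Mixed:* neither type.

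Let $\chi_j$ be the probability that the four transcripts of sampler $j$ are mixed. Mixed outputs require mixed transcripts.

**Lemma B.5.** *If $W_{00}$ is stable, then $\mathbb E_{a,b}\,\chi_j\le(sM)^{O(r)}n^{-1-1/24}$ for all $j\le r+1$.*

*Proof.* For a trial of round $i$, let $\mu_z$ be the probability that its outputs are mixed and its input is $z$ in some world. Then $\sum_z\mu_z\le4\chi_i$.

A trial with $o_{10}\ne o_{11}$ is either mixed or of type B. So by (3), for each $c\in\{0,1\}$, the answers on $z$ in $W_{c0}$ and $W_{c1}$ differ with probability at most
$$\rho^c_z=\min\{1,\ (\beta_z+\mu_z)/P_{c0}(z)\}.$$

We first prove one estimate. Suppose that $f_z\ge0$ depends only on $a$, with $f_z\le MP_{c0}(z)$ and $\sum_zf_z\le2sM\eta$. We claim
$$\mathbb E\sum_zf_z\rho_z^c\le4M\,\mathbb E\chi_i+9sM\eta\,\theta^{1/3}.\tag{6}$$
The terms $\mu_z$ contribute at most $4M\chi_i$. It remains to bound $f_z\min\{1,\beta_z/P_{c0}(z)\}$.

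- If $\beta_z\le\theta P_{00}(z)+\zeta$, use $P_{00}(z)\le P_{c0}(z)+\alpha_z$. The term is at most $\theta(f_z+M\alpha_z)+M\zeta$.
- Otherwise it is at most $\min\{f_z(a),g_z(b)\}$, where $g_z=M\beta_z\mathbf 1[\beta_z>\theta P_{00}(z)+\zeta]$. By (5) and Lemma B.1, this has expectation at most $\theta^{1/3}\,\mathbb E(f_z+M\beta_z)$.

Summing over $z$ gives at most $8sM\eta\theta^{1/3}+M2^{-2s}$, which proves (6).

Now consider the first query at which the four transcripts become mixed. Just before it, they are in one of three states.

*(i) Type A, not constant.* For some $c$, the answers in $W_{c0}$ and $W_{c1}$ must differ. For a draw, this requires index $1$, so draws contribute at most $2s\eta/n$.

For calls to network $i$, let $f_z$ be the expected number of positions at which the earlier transcripts in $W_{00}$ and $W_{10}$ differ and $W_{c0}$ calls this network on $z$. It depends only on $a$. It satisfies $f_z\le MP_{c0}(z)$ by (1) and $\sum_zf_z\le s\eta$ by Lemma B.3. The trials at a position are independent of the earlier transcripts, so the contribution is at most $\sum_zf_z\rho_z^c$. Thus (6) applies, once for each $c$.

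*(ii) Type B, not constant.* This is symmetric to (i).

*(iii) Constant.* All four worlds make the same query. A draw cannot give mixed answers. For network $i$, the expected number $q_z$ of such calls on $z$ is at most $M\min_{cc'}P_{cc'}(z)$. Let $U_z\ge\max_{cc'}P_{cc'}(z)$ be the probability that a trial has input $z$ in some world, and consider the first such trial.

- If it is constant, so are the answers.
- It is mixed with probability $\mu_z/U_z$. This contributes at most $4M\chi_i$ in total.
- It is of type A and not constant with probability at most $\min\{1,\alpha_z/U_z\}$. It then settles the pair $W_{c0},W_{c1}$ identically for at least one $c$. The answers are mixed only if the later trials answer differently for the other $c$. Since
$$q_z\min\{1,\alpha_z/U_z\}\le f_z:=M\min\{\alpha_z,P_{c0}(z)\},$$
estimate (6) applies again, once for each $c$.
- Type B is symmetric.

Each network thus contributes eight terms of the form (6), plus $4M\chi_i$. Adding the draws, we obtain
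$$\mathbb E\chi_j\le36M\sum_{i<j}\mathbb E\chi_i+76\,rsM\eta\,\theta^{1/3}.$$
Hence $\mathbb E\chi_j\le(37M)^r\cdot76\,rsM\eta\,\theta^{1/3}$, which is the stated bound. ∎

**Step 5: conclusion.** If the generator's outputs are not mixed, its output in $W_{11}$ equals its output in $W_{10}$ or in $W_{01}$. Given $a$, the output in $W_{10}$ is independent of $b$. So its second component equals $b$ with probability at most $(3/4)^D\le n^{-4}$. The case of $W_{01}$ is symmetric.

The probability in (4) is therefore at most $n^{-2}+2n^{-4}+(sM)^{O(r)}n^{-1-1/24}$. Also $k\eta\le(sM)^{O(r)}n^{-1/2}$. Substituting into (4) proves the proposition. ∎

### B.3. Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Set $\kappa=10^{-3}$ and $c_0=\min\{\kappa^2/2,\lambda\kappa\}$. By Hoeffding's inequality, except with probability $2e^{-\kappa^2D}$,
$$\big|d_H(a_i,b_i)-\tfrac D4\big|\le\kappa D,\qquad d_H(a_i,b_j)\ge(\tfrac12-\kappa)D\quad(i\ne j).$$
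On this event the $a_i$ are distinct, and so are the $b_i$.

Let $\pi$ be a scaling with marginals within $\varepsilon\le0.01$ of $p_0,p_1$. Condition it on $\{a_i\}\times\{b_j\}$ to get a scaling $\pi'$ with $\mathrm{TV}(\pi,\pi')\le2\varepsilon$. The marginals of $\pi'$, viewed as laws of indices, are within $3\varepsilon$ of uniform. Hence some plan with the same marginals has mass at most $6\varepsilon$ outside $\mathcal D$.

Among plans with these marginals, $\pi'$ minimizes $\lambda\,\mathbb Ed_H$ minus entropy. All the entropies lie in $[0,2\log n]$. Writing $w=1-\pi'(\mathcal D)$, we get
$$\tfrac14-\kappa+\tfrac w4\le\tfrac14+\kappa+6\varepsilon+\frac{2\log n}{\lambda D}.$$
So $w\le0.016+24\varepsilon$, and every $\varepsilon$-solution puts mass at least $0.984-27\varepsilon$ on $\mathcal D$. In particular, $q^*(\mathcal D)\ge0.984$, and every $0.01$-solution has mass above $0.7$ there.

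For small $c$ and large $D$, Proposition 3.2 bounds the expected sum of $\widehat q(\mathcal D)$ over all generators by $e^{-c_0D/50}$. By Markov's inequality, every generator has $\widehat q(\mathcal D)\le0.001$, except with probability $1000e^{-c_0D/50}$. The theorem follows. ∎

*Proof of Corollary 3.3.* We may assume $r\le D\le s$. We modify the samplers in increasing order of $i$, always using the modified earlier networks.

With probability $1-\delta/2$, the new sampler $i$ runs the original one. Otherwise it picks one of the at most $2rs$ later original samplers and generators uniformly. It runs that procedure until it halts or is about to call a network of index at least $i$. It then picks uniformly one of $s$ slots in that procedure's batch for network $i$, and outputs that input with a dummy label. An empty slot gives a dummy input. Since the method is ordered, only networks before $i$ are called.

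The new input law is $P'=(1-\delta/2)P+(\delta/2)\nu$, where $\nu$ is the law of the added inputs. The exact conditional of the new sampler is $\delta$-accurate for the original one, because
$$\sum_zP(z)\frac{(\delta/2)\nu(z)}{P'(z)}\le\frac{\delta/2}{1-\delta/2}\le\delta.$$

Every original procedure makes at most $2rs^2\nu(z)$ expected calls to network $i$ on $z$. Every new sampler is a mixture of initial segments of original ones. So the modified method satisfies (1) with $M=4rs^2/\delta$. Its generators are those of the original method under a $\delta$-accurate learner. Theorem 3.1 now applies, and $\log(sM)=O(\log(s/\delta))$. ∎

### B.4. Proof of Theorem 3.4

All plans in Algorithm 1 are positive exactly on $\operatorname{supp}p_0\times\operatorname{supp}p_1$. Define
$$\Delta_c(\pi)=\sum\frac{(\pi^c-p_c)^2}{\pi^c+p_c}=4\,\mathbb E_{\pi^c}\sigma^c-2.$$
By Cauchy–Schwarz, $\Delta_c\ge2\,\mathrm{TV}(\pi^c,p_c)^2$. The second expression shows that $\Delta_c$ can be estimated from coin flips, which allows checkpoints to be compared.

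**Lemma B.6.** *A balancing step decreases $\mathrm{KL}(q^*\|\pi)$ by at least $(\Delta_0+\Delta_1)/4$.*

*Proof.* Put $g_c=2\sigma^c-1$. Then $w^c\propto1-g_c/2$, and
$$\Delta_c=\mathbb E_{\pi^c}g_c-\mathbb E_{p_c}g_c=\mathbb E_{\pi^c}g_c^2+\mathbb E_{p_c}g_c^2.$$
The change in KL equals
$$-\sum_c\mathbb E_{p_c}\log(1-g_c/2)+\log\mathbb E_\pi\big[(1-g_0/2)(1-g_1/2)\big].$$
Use $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, then $\log v\le v-1$, then $g_0g_1\le(g_0^2+g_1^2)/2$. The change is at most $\sum_c(-\Delta_c/2+\Delta_c/4)$. ∎

The *natural input law* of a toolkit oracle is $\pi^0$ if it takes $x$, $\pi^1$ if it takes $y$, and a point mass if it takes no input. A procedure has *load* at most $\ell$ if, for each oracle and input, its expected number of calls is at most $\ell$ times the natural probability of that input. Such a procedure makes at most $5\ell$ calls in expectation.

**Lemma B.7.** *The toolkit of $\pi^+$ can be simulated exactly from that of $\pi$. A load of $\ell$ on the former becomes a load of at most $2^{11}\ell$ on the latter.*

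*Proof.* One flip of $\sigma^c$ and an independent $2/3$-coin produce a $w^c$-coin. The three samplers for $\pi^+$ follow by rejection sampling with these coins.

To simulate the new coin at $x$, repeat the following attempt, which begins by flipping $\sigma^0(x)$.

- On heads, draw $y\sim\pi(\cdot\mid x)$. Return heads if the coins $w^0(x)$ and $w^1(y)$ both succeed.
- On tails, draw $(x',y')\sim\pi$. Return tails if $w^0(x')$ and $w^1(y')$ both succeed.

The odds of returning heads are
$$\frac{\pi^0(x)\,\mathbb E_\pi[w^0w^1\mid x]}{p_0(x)\,\mathbb E_\pi[w^0w^1]}=\frac{(\pi^+)^0(x)}{p_0(x)},$$
as required. The other coin is symmetric.

In each of the five simulations, an attempt ends the loop with probability at least $1/9$, whatever the input. On an input with the natural law for $\pi$, an attempt has load at most $4$. Finally, $\pi/9\le\pi^+\le9\pi$. By Wald's identity, the total load is at most $5\cdot9\cdot4\cdot9\,\ell\le2^{11}\ell$. ∎

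*Proof of Theorem 3.4.* Put $\tau=\varepsilon/5$. The numerical inequalities below follow from $2^m\le s^{1/100}$ and $s\ge(C/\varepsilon)^4$.

**Annealing.** After stage 2 of Algorithm 1, $\pi\propto p_0p_1\bar K$. Since $q^*$ minimizes $\mathrm{KL}(\cdot\|\pi)$ among plans with marginals $p_0,p_1$,
$$\mathrm{KL}(q^*\|\pi)\le\mathrm{KL}(p_0\otimes p_1\|\pi)\le\Lambda.$$

**One balancing phase.** We have $\pi\le9^i\pi_i$. By Lemma B.7, the test of $x\sim\pi^0$ has load at most $\sum_{i<m}(9\cdot2^{11})^i\le2^{15m}$ on the trained toolkit. It therefore runs out of calls with probability at most $\xi=5\cdot2^{15m}/B$.

The test passes with a probability $\widetilde u(x)\ge u(x):=\prod_{i<m}w_i^0(x)$, and $\mathbb E_\pi(\widetilde u-u)\le\xi$. Define $\widetilde v\ge v$ for $y$ in the same way. The next trained plan $\widetilde\pi\propto\pi\widetilde u\widetilde v$ is exactly a scaling. Since $\pi_m\propto\pi uv$ and $uv\ge9^{-m}$,
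$$\mathrm{KL}(q^*\|\widetilde\pi)\le\mathrm{KL}(q^*\|\pi_m)+2\xi\,9^m\le\mathrm{KL}(q^*\|\pi_m)+\tau^2/4.$$

Call $\pi_i$ *good* if $\Delta_0+\Delta_1\le2\tau^2$. A good plan is a scaling whose marginals are within $\tau$ of $p_0,p_1$. If a phase has no good $\pi_i$ with $i<m$, then by Lemma B.6 it decreases the KL by at least $m\tau^2/4=m\varepsilon^2/100$. There are more than $100\Lambda/(m\varepsilon^2)$ phases, so some saved plan is good. Each phase uses two rounds, which gives the bound on $r$.

**Generators.** The generator for $\pi_i$ draws $x\sim p_0$ and flips the *trained* coin $\sigma^0(x)$ a total of $G=\lceil3\cdot9^m/\tau\rceil$ times. If it sees heads at least once, it simulates $\pi_i(\cdot\mid x)$ for at most $B$ calls. If it sees no heads or runs out of calls, it outputs an arbitrary point.

The points that see heads have mass at most $Gp_0\sigma^0\le G\pi^0$. So the simulation has load at most $G2^{15m}$, and it runs out of calls with probability at most $G\xi\le\tau$.

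Suppose $\pi_i$ is good. Wherever $\pi^0<9^{-m}p_0/2$ we have $\pi_i^0<p_0/2$, so this set has $p_0$-mass at most $2\tau$. Elsewhere $\sigma^0\ge9^{-m}/3$, and all $G$ flips are tails with probability at most $\tau$.

The generator is thus within $4\tau$ of $p_0(x)\pi_i(y\mid x)$, and hence within $5\tau=\varepsilon$ of $\pi_i$. It is an $\varepsilon$-solution.

**Budget and shift.** Every sampler makes at most $\max\{2B+1,\,G+B+1\}\le s$ queries. Every proposal is accepted with probability at least $9^{-m}$. So each oracle input has training probability at least $9^{-m}/4$ times its natural probability. A load of $\ell$ therefore contributes at most $4\cdot9^m\ell$ to $M$.

Training samplers have load at most $1+2\cdot2^{15m}$, and generators have load at most $G2^{15m}$ after their initial flips. Those flips contribute at most $4G$, because the coin's training law dominates $p_0/4$. Altogether $M=O(s^{0.22}/\varepsilon)\le\sqrt s$.

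**Distance to $q^*$.** We use the shadow argument of Eckstein & Nutz (2022). Let $F(\pi)=\mathbb E_\pi[-\log\bar K]+I(\pi)$, where $I$ is mutual information. For fixed marginals, the SB minimizes $F$, and the excess value of a plan equals its KL divergence from the SB.

Let $\pi'$ be a scaling with marginals within $\varepsilon$ of $p_0,p_1$. Correct its two coordinates independently, using maximal couplings. This gives a plan $\pi''$ with marginals $p_0,p_1$ and $\mathrm{TV}(\pi',\pi'')\le2\varepsilon$. Since $-\log\bar K\in[0,\Lambda]$, data processing gives $F(\pi'')\le F(\pi')+2\varepsilon\Lambda$.

The same construction in the opposite direction gives $F(\pi')\le F(q^*)+2\varepsilon\Lambda$. Thus $\mathrm{KL}(\pi''\|q^*)\le4\varepsilon\Lambda$. By Pinsker's inequality, every $\varepsilon$-solution is within $3\varepsilon+\sqrt{2\varepsilon\Lambda}$ of $q^*$. ∎
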